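# Learning the interaction kernel of a particle system from three tagged particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ diffusing particles on the $d$-dimensional torus that interact through an unknown kernel. Only $n$ of them are observed, along one trajectory of length $T$. For kernels of Sobolev smoothness $\beta>d/2$ and any $3\le n\le N$, we prove that the minimax squared $L^2$ error is of order $(Tn^2/N^2)^{-2\beta/(2\beta+d)}$. The constants depend neither on $n$ nor on $N$, provided $\log N$ is at most a small power of $T$. The rate is attained by solving one linear system, with no assumption of coercivity, reversibility, stationarity or mixing. The main tool is a Harnack inequality, uniform in $N$, which shows that the particles forget their labels at a constant rate however slowly the system mixes. The lower bound rests on a propagation of chaos estimate on path space that is linear in $T$.

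## 1 Introduction

In an interacting particle system, each particle is moved by noise and by the average of the forces that the others exert on it. The force between two particles is a function of their relative position, called the interaction kernel. Such systems model swarms, cell populations, coupled oscillators and opinion formation, and learning the kernel from trajectories has become a standard problem of scientific machine learning.

The theory of this problem assumes that every particle is tracked. Experiments, however, often follow a few tagged individuals in a large population. The drift of a tagged particle is then not a function of the data, so the usual least squares criterion cannot be computed. Nor can the hidden particles be treated as independent noise. The force between two tagged particles is of order $1/N$, whereas the hidden particles exert a force that may be of order one and that acts on both of them. The system may also undergo phase transitions [CGPS20], so one cannot count on it to mix at a rate independent of $N$.

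This raises two questions. Can the kernel be learned from a few tagged particles, and what do the hidden ones cost? We show that three tagged particles suffice, and that the cost is a factor $(N/n)^2$ in observation time.

### 1.1 Related work

Nonparametric least squares for interaction kernels was developed in [BFHM17, LZTM19] and extended to stochastic systems in [LMT22]. With $M$ independent, fully observed trajectories, [LMT22] obtains the rate $(\log M/M)^{2\beta/(2\beta+1)}$ for radial kernels under a coercivity condition. That condition is verified for particular potentials in [LLM+19, LL20]. The logarithm is removed in [WSL23], for a static model with fixed $N$, and the behaviour of the rate as $N$ grows is raised there as a question. The works [DH22, BPZ24] let $N\to\infty$ on a fixed time interval, and [WL26] treats data without labels. All of these observe every particle.

The closest results are those that use few particles. The estimators of [PZ22, PZ25] use one particle and pass through the mean-field limit and its invariant measure. The method of [SKP26] estimates a finite-dimensional parameter from a small number of particles. To our knowledge, no nonparametric minimax rate was known with hidden particles at finite $N$. The mean-field limit alone cannot supply one here: started from the uniform law, it is a Brownian motion for every mean-zero kernel.

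It is known that the expected normal equations involve only two- and three-particle correlations. See [MN09] for systems at equilibrium and [LLM+19, WSL23] for exchangeable laws. Our task is to estimate these correlations at the optimal rate from a fixed set of tagged particles on one trajectory. Our lower bound adapts the entropy hierarchy of Lacker [Lac23], who obtained the order $(n/N)^2$ on bounded time intervals. That order is made uniform in time in [LLF23] for time marginals, whereas we need whole paths.

### 1.2 The model, assumptions and notation

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with its uniform probability measure. The process $X=(X^1,\dots,X^N)$ solves
$$dX^i_t=b^i(X_t)\,dt+dW^i_t,\qquad b^i(x)=\frac1N\sum_{j\ne i}K(x^j-x^i),\tag{1.1}$$
where the $W^i$ are independent standard Brownian motions and $K:\mathbb T\to\mathbb R^d$ is unknown. The law of $X_0$ is arbitrary and unknown. We observe $(X^1_t,\dots,X^n_t)_{t\le T}$ and set
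$$T_*=T\,n^2/N^2 .$$
Writing $f[k]$, $k\in\mathbb Z^d$, for the Fourier coefficients of $f$, we assume the following.

**(H1)** For some $\beta>d/2$ and $R>0$, the kernel belongs to $\mathcal K=\{K:\ K[0]=0,\ \sum_k|k|^{2\beta}|K[k]|^2\le R^2\}$.

**(H2)** We have $3\le n\le N$, and $N$ is known.

**(H3)** We have $\log N\le T^{\alpha}$, where $\alpha=\dfrac{\min(1,2\beta-d)}{2(2\beta+d)}$.

The radius $R$ need not be small, and $K$ need not be a gradient. The condition $K[0]=0$ holds for every odd kernel. By Cauchy–Schwarz, (H1) gives
$$\sum_k|K[k]|\le B:=R\Big(\sum_{k\ne0}|k|^{-2\beta}\Big)^{1/2}.$$
Thus $K$ and its Fourier truncations are continuous and bounded by $B$. In particular, (1.1) has a unique weak solution, which is a Markov process.

Assumption (H3) matters only when the fraction of tagged particles exceeds an inverse power of $\log N$. Indeed, if $n\le C_0N(\log N)^{-1/(2\alpha)}$, then (H3) follows from $T_*\ge C_0^2$.

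**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\mathrm{KL}$ for relative entropy. Let $\mathcal T_n$ be the set of ordered triples $a=(i,j,l)$ of distinct elements of $\{1,\dots,n\}$, and let $\mathrm{av}_n$ be the average over $\mathcal T_n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\beta,R$ and may change from line to line.

### 1.3 Main results and organization

Section 2 defines the estimator and states the upper bound (Theorem 1) and the matching lower bound (Theorem 2). Section 3 states the two probabilistic results behind them, Theorems 3 and 4. Section 4 concludes, and Section 5 contains all the proofs.

## 2 Non-asymptotic error bounds

Set
$$L=T_*^{1/(2\beta+d)},\qquad \bar L=T^{1/(2\beta+d)},\qquad q=\lfloor T/4\rfloor .$$
Let $\phi(x)$ be the vector with entries $\cos(k\cdot x)+\sin(k\cdot x)$, for $0<|k|\le\bar L$. These functions are orthonormal. Let $\boldsymbol\Lambda$ be the diagonal matrix with entries $(|k|/L)^{2\beta}$, and write $\phi_{ij}=\phi(X^j_t-X^i_t)$. We use the data on $I=\bigcup_{r=1}^qI_r$, where $I_r=[2q+2r-1,\,2q+2r]$. Define
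$$\mathbf G_n=\frac1q\,\mathrm{av}_n\int_I\phi_{ij}\big(\phi_{ij}+(N-2)\phi_{il}\big)^{\top}dt,\qquad \mathbf y_n=\frac Nq\,\mathrm{av}_n\int_I\phi_{ij}\,(dX^i_t)^\top .$$
The estimator is
$$\widehat K=\widehat\theta^{\,\top}\phi,\qquad \widehat\theta=(\mathbf G_n+\boldsymbol\Lambda)^{-1}\mathbf y_n,\tag{2.1}$$
with $\widehat\theta=0$ if the matrix is singular.

To interpret it, put $\bar\phi_i=\frac1{N-1}\sum_{j\ne i}\phi_{ij}$, where the sum includes the hidden particles. Then
$$\mathbf G_N=\frac{N-1}{qN}\sum_{i=1}^N\int_I\bar\phi_i\bar\phi_i^\top dt,\qquad \mathbf y_N=\frac1q\sum_{i=1}^N\int_I\bar\phi_i\,(dX^i_t)^\top.\tag{2.2}$$
These are the two sides of the normal equations of the fully observed system. In (2.1), the third particle of each tagged triple stands in for the $N-2$ particles other than $i$ and $j$. The matrix $\mathbf G_n$ is symmetric, but it need not be positive.

**Theorem 1.** *Assume (H1)–(H3) and let $\epsilon_0\in(0,1)$. There is $T_0=T_0(d,\beta,R,\epsilon_0)$ such that, if $T_*\ge T_0$, then for every law of $X_0$,*
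$$\|\widehat K-K\|_2^2\le\frac C{\epsilon_0}\Big(\frac{N^2}{n^2T}\Big)^{\frac{2\beta}{2\beta+d}}$$
*with probability at least $1-\epsilon_0$.*

The proof is in Section 5.4. It compares $(\mathbf G_n,\mathbf y_n)$ with the random pair $(\mathbf G_N,\mathbf y_N)$, and never with an expectation or an ergodic limit. The next result shows that the dependence on each of $n$, $N$ and $T$ is optimal.

**Theorem 2.** *Let $N\ge2$, $1\le n\le N$ and $T>0$, and let $X_0$ be uniform on $\mathbb T^N$. Then*
$$\inf_{\widetilde K}\sup_{K\in\mathcal K}\mathbb P_K\Big[\|\widetilde K-K\|_2^2\ge c\,\max(1,T_*)^{-\frac{2\beta}{2\beta+d}}\Big]\ge\frac12,$$
*where the infimum is over all estimators based on the $n$ tagged paths. The bound still holds if $K$ is restricted to gradients of even potentials.*

The proof is in Section 5.6. The two theorems, together with the remark on (H3), determine the necessary observation time.

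**Corollary 1.** *Fix $C_0>0$. Assume (H2) and $n\le C_0N(\log N)^{-1/(2\alpha)}$. For small $\varepsilon$, consider the shortest time in which error $\|\widetilde K-K\|_2\le\varepsilon$ can be achieved with probability $2/3$, for all $K\in\mathcal K$ and all initial laws. Uniformly in $n$ and $N$, this time is of order $(N/n)^2\varepsilon^{-2-d/\beta}$. In particular, for three tagged particles it is of order $N^2\varepsilon^{-2-d/\beta}$, for all $N\ge3$.*

Some lower limit on $n$ is needed.

**Proposition 1.** *If $d\ge2$ and $X_0$ is uniform, there are two distinct kernels in $\mathcal K$ under which $(X^1_t)_{t\ge0}$ has the same law.*

## 3 Forgetting of labels and propagation of chaos

The tags are placed once. Averaging over time can reduce the resulting sampling error only if the tagged particles keep exchanging roles with the hidden ones. The following theorem shows that they do.

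**Theorem 3.** *Let $K$ be continuous with $\|K\|_\infty\le B$, and let $t>0$ and $N\ge2$. The transition density of (1.1) has a positive version $p_t$, invariant under simultaneous relabelling of its two arguments, such that*
$$p_t(x,y)\le\kappa\,p_t(x',y')\quad\text{whenever }(x^i,y^i)=(x'^i,y'^i)\text{ for all but one }i.\tag{3.1}$$
*The constant $\kappa\ge2$ depends only on $d,B,t$. Moreover, take $\kappa$ for $t=1$. For every initial law and every integer $r\ge0$, the law of $X_r$ is within total variation distance $N(1-\kappa^{-2})^r$ of an exchangeable law.*

This is compatible with slow mixing, since it gives no rate for symmetric observables. The second result bounds the information carried by $n$ paths. Let $\mathbb W$ be the law on $[0,T]$ of Brownian motion on $\mathbb T$ with uniform starting point.

**Theorem 4.** *There are $\epsilon_d,C_d>0$, depending only on $d$, with the following property. Let $X_0$ be uniform, and let $K$ be continuous with mean zero and $\|K\|_\infty\le\epsilon_d$. Then for all $1\le n\le N$ and $T>0$,*
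$$\mathrm{KL}\big(\mathrm{Law}(X^1_t,\dots,X^n_t)_{t\le T}\,\big\|\,\mathbb W^{\otimes n}\big)\le C_d\,\|K\|_\infty^2\,T\,\frac{n^2}{N^2}.$$

## 4 Conclusion

Following $n\ge3$ particles out of $N$ for a time $T$ gives the same minimax rate as following all of them for a time $Tn^2/N^2$. This holds for any bounded strength of interaction and from any initial state.

Some cases are not covered. We do not know whether two tagged particles suffice for general kernels. We do not treat $\beta\le d/2$, or the nearly fully observed systems excluded by (H3). Finally, Theorem 3 uses the compactness of the torus, and a version on $\mathbb R^d$ would need a confinement assumption.

## 5 Proofs

### 5.1 Proof of Theorem 3 (Harnack inequality)

Let $\mathbb E^{x,y}$ denote expectation for $N$ independent Brownian bridges on $\mathbb T$, going from $x^i$ to $y^i$ in time $t$.

**Lemma 1.** *Let $J\subset\{1,\dots,N\}$, and let $h^i$, $i\in J$, be continuous adapted processes bounded by $B'$. Then*
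$$\mathbb E^{x,y}\exp\Big(\sum_{i\in J}\int_0^th^i_s\cdot dX^i_s\Big)\le e^{C|J|},\qquad C=C(d,B',t).$$
*The same bound holds conditionally on the paths outside $J$.*

*Proof.* Bridge $i$ lifts to $x^i+sv^i/t+\mathsf b^i_s$. Here $v^i$ is drawn from $y^i-x^i+2\pi\mathbb Z^d$ with weights proportional to $e^{-|v|^2/2t}$, and $\mathsf b^i$ is an independent Euclidean bridge from $0$ to $0$. Enlarge the filtration by the $v^i$ and by the paths outside $J$. For $i\in J$ we then have
$$dX^i_s=d\widetilde W^i_s+\Big(\frac{v^i}t-\frac{\mathsf b^i_s}{t-s}\Big)ds,$$
with independent Brownian motions $\widetilde W^i$. The total variation of the drift is at most $\Xi^i=|v^i|+\int_0^t|\mathsf b^i_s|(t-s)^{-1}ds$.

The $\Xi^i$ are independent. They are sub-Gaussian uniformly in $x,y$, because $|\mathsf b^i_s|$ has sub-Gaussian norm at most $C\sqrt{t-s}$. By Cauchy–Schwarz, the expectation in the lemma is at most $e^{B'^2t|J|}\prod_{i\in J}(\mathbb Ee^{2B'\Xi^i})^{1/2}$. ∎

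*Proof of Theorem 3.* In this proof, constants depend on $d,B,t$. Let $g_t$ be the heat kernel of $\mathbb T$. By Girsanov's theorem, a version of the transition density is
$$p_t(x,y)=\prod_ig_t(y^i-x^i)\ \mathbb E^{x,y}e^{\mathcal A},\qquad \mathcal A=\sum_i\Big(\int_0^tb^i\cdot dX^i-\frac12\int_0^t|b^i|^2ds\Big).\tag{5.1}$$
Conditioning on the endpoints does not alter the stochastic integrals, which are limits in probability of Riemann sums under both measures. This version is invariant under relabelling.

We isolate particle 1. For $i\ge2$ put $\check b^i=b^i-\frac1NK(X^1-X^i)$. Define $\check{\mathcal A}$ like $\mathcal A$, with $\check b^i$ in place of $b^i$ and the sum restricted to $i\ge2$. It does not involve particle 1. Moreover,
$$\Big|\mathcal A-\check{\mathcal A}-U_1-\frac{U_2}N\Big|\le2B^2t,\qquad U_1=\int_0^tb^1\cdot dX^1,\quad U_2=\sum_{i\ge2}\int_0^tK(X^1-X^i)\cdot dX^i.$$
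Let $\check Z=\mathbb E^{x,y}e^{\check{\mathcal A}}$, and let $\check{\mathbb E}$ be expectation after reweighting by $e^{\check{\mathcal A}}/\check Z$. Given the other paths, particle 1 is still a bridge under $\check{\mathbb E}$. Lemma 1 with $J=\{1\}$ therefore gives $\check{\mathbb E}e^{\pm2U_1}\le C$.

Lemma 1 with $J=\{2,\dots,N\}$ gives
$$\check Z\ge\big(\mathbb E^{x,y}e^{-\check{\mathcal A}}\big)^{-1}\ge e^{-CN},\qquad \mathbb E^{x,y}e^{\check{\mathcal A}\pm U_2}\le e^{CN}.$$
These exponential bounds suffice, because $U_2$ is divided by $N$. By Jensen's inequality,
$$\check{\mathbb E}e^{\pm2U_2/N}\le\big(\check{\mathbb E}e^{\pm U_2}\big)^{2/N}\le C.$$
Cauchy–Schwarz now yields $\check{\mathbb E}e^{\pm(\mathcal A-\check{\mathcal A})}\le C$, and hence $c\le\check{\mathbb E}e^{\mathcal A-\check{\mathcal A}}\le C$. Since $c\le g_t\le C$, the density $p_t(x,y)$ is within a constant factor of $\check Z\prod_{i\ge2}g_t(y^i-x^i)$. This quantity does not depend on $(x^1,y^1)$, which proves (3.1).

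For the second claim, let $P$ be the transition operator at time 1 and let $\mathsf s$ be a transposition of labels. If $f\circ\mathsf s=-f$, then $Pf$ has the same property, and
$$Pf(x)=\frac12\int\big(p_1(x,y)-p_1(x,\mathsf sy)\big)f(y)\,dy.$$
Since $p_1(x,\mathsf sy)\ge\kappa^{-2}p_1(x,y)$, we get $\|Pf\|_\infty\le(1-\kappa^{-2})\|f\|_\infty$. Iterate this with $f=\mathbf 1_E-\mathbf 1_E\circ\mathsf s$, for Borel sets $E$. It follows that a transposition moves the law of $X_r$ by at most $(1-\kappa^{-2})^r$ in total variation. Every permutation is a product of at most $N$ transpositions, and we conclude by averaging over permutations. ∎

### 5.2 A sampling inequality for tagged particles

Let $f$ map $\mathcal T_N$ to a Euclidean space. For $p\in\{1,2,3\}$, let $f^{(p)}(i)$ be the average of $f$ over the triples whose $p$-th entry is $i$. Put
$$\zeta_0(f)=\mathrm{av}_N|f|^2,\qquad \zeta_1(f)=\max_{p}\frac1N\sum_{i=1}^N|f^{(p)}(i)|^2.$$
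For a permutation $\pi$ of $\{1,\dots,N\}$, let $Sf(\pi)$ be the average of $f(\pi a)$ over $a\in\mathcal T_n$. The first lemma is a form of the classical variance bound for U-statistics of a finite population [NS63].

**Lemma 2.** *If $\pi$ is uniform, then $\mathbb E|Sf(\pi)-\mathrm{av}_Nf|^2\le C\big(\zeta_1(f)/n+\zeta_0(f)/n^2\big)$, with $C$ universal.*

*Proof.* We may assume that $f$ is symmetric and centred, since this leaves the left side unchanged and does not increase $\zeta_0$ or $\zeta_1$. The left side is at most $\zeta_0$, so we may also assume $n\ge18$.

Let $e_s$ be the mean of $\langle f(a),f(a')\rangle$ over pairs of triples with exactly $s$ common elements. Then $|e_s|\le\zeta_0$ and
$$\mathbb E|Sf|^2=\sum_{s=0}^3w_s(n)\,e_s,$$
where $w_s(n)$ is the probability that two independent uniform elements of $\mathcal T_n$ have $s$ common elements. We have $1-w_0(n)\le9/n$ and $w_2(n)+w_3(n)\le C/n^2$.

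Draw $i$ uniformly, and then two independent uniform triples containing $i$. The mean of $\langle f(a),f(a')\rangle$ is $\zeta_1$, and the two triples share another element with probability at most $4/(N-1)$. Hence $|e_1|\le C(\zeta_1+\zeta_0/N)$. Finally, the displayed identity for $n=N$ has left side zero and $w_0(N)\ge1/2$. This gives $|e_0|\le C(\zeta_1/N+\zeta_0/N^2)$, and the lemma follows. ∎

For the rest of this subsection, assume that $X_{2q}$ is exchangeable. Let $\xi_r=(\xi_r^1,\dots,\xi_r^N)$ be the $N$ path segments on $I_r$, parametrized by $[0,1]$. Let $u_r$ list the same segments in the lexicographic order of their starting points, which are almost surely distinct. Then $\xi^i_r=u_r^{\pi_r(i)}$ for a random permutation $\pi_r$. The $\sigma$-field $\mathcal U=\sigma(u_1,\dots,u_q)$ records the segments without their labels.

Call a function $f(\xi,a)$ *equivariant* if $f\big((\xi^{\pi(i)})_i,a\big)=f(\xi,\pi a)$ for every $\pi$.

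**Lemma 3.** *Let $f$ be equivariant, with values in a finite-dimensional space that carries a $\mathcal U$-measurable inner product. Put $f_r=f(\xi_r,\cdot)$. Then*
$$\mathbb E\Big[\Big|\sum_{r=1}^q(\mathrm{av}_nf_r-\mathrm{av}_Nf_r)\Big|^2\,\Big|\,\mathcal U\Big]\le C\sum_{r=1}^q\Big(\frac{\zeta_1(f_r)}n+\frac{\zeta_0(f_r)}{n^2}\Big).$$

*Proof. Step 1: the labels form a random walk.* Let $\mathbb M$ be the law of (1.1) on $[0,1]$ with a uniform starting point. It is exchangeable. By the Markov property, the density of $(\xi_1,\dots,\xi_q)$ with respect to $\mathbb M^{\otimes q}$ is
$$\rho(\xi_1(0))\prod_{r\ge2}p_1\big(\xi_{r-1}(1),\xi_r(0)\big),$$
where $\rho$, the density of $X_{2q+1}$, is symmetric. Under $\mathbb M^{\otimes q}$ the $\pi_r$ are independent, uniform and independent of $\mathcal U$. Therefore, under the true law and given $\mathcal U$, the permutation $\pi_1$ and the increments $\sigma_r=\pi_r\pi_{r-1}^{-1}$ are independent. The first is uniform, and $\sigma_r$ has weights proportional to
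$$p_1\big((u^i_{r-1}(1))_i,\ (u_r^{\sigma(i)}(0))_i\big).$$
In particular, every $\pi_r$ is uniform. From now on we work conditionally on $\mathcal U$.

*Step 2: each increment contracts.* By (3.1), composing $\sigma$ with a transposition changes its weight by a factor at most $\kappa^2$. Any triple can be sent to any other by at most three transpositions. Hence
$$\mathbb P[\sigma_ra=a']\ge\kappa^{-6}/|\mathcal T_N|\qquad\text{for all }a,a'\in\mathcal T_N.$$
The operator $Q_rg(a)=\mathbb E\,g(\sigma_ra)$ is doubly stochastic. It is thus $\kappa^{-6}$ times the averaging operator plus $\varrho=1-\kappa^{-6}$ times a doubly stochastic operator. So its norm on the centred functions in $\ell^2(\mathcal T_N)$ is at most $\varrho$.

We need this contraction in the seminorm $\|Sg\|$, where $\|\cdot\|$ is the $L^2$ norm for uniform $\pi$. Since $\|S(g\circ\sigma)\|=\|Sg\|$, the operator $(S^*S)^{1/2}$ commutes with every map $g\mapsto g\circ\sigma$. It therefore commutes with $Q_r$ and preserves centred functions. Consequently,
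$$\|SQ_rg\|\le\varrho\,\|Sg\|\qquad\text{for centred }g.$$
Summing over coordinates extends this to vector-valued $g$.

*Step 3: summing covariances.* Let $g_r=f(u_r,\cdot)-\mathrm{av}_Nf(u_r,\cdot)$. By equivariance, the $r$-th term of the sum in the lemma is $Sg_r(\pi_r)$. For $r<r'$,
$$\mathbb E[Sg_{r'}(\pi_{r'})\mid\pi_r]=SQ_{r+1}\cdots Q_{r'}g_{r'}(\pi_r).$$
The covariance of terms $r$ and $r'$ is thus at most $\varrho^{r'-r}\|Sg_r\|\,\|Sg_{r'}\|$. The second moment of the sum is at most $\frac{1+\varrho}{1-\varrho}\sum_r\|Sg_r\|^2$. We conclude by Lemma 2, since $\zeta_0$ and $\zeta_1$ are invariant under relabelling. ∎

### 5.3 Bounds for the fully observed system

We first compare the system, over a short time, with independent particles. Bounds on this likelihood ratio that are uniform in $N$ go back to [Jab19, DH22]. The exponential Fourier weights follow [FT89].

**Lemma 4.** *There is $\tau\in(0,1]$, depending only on $d$ and $B$, with the following property. For every $x\in\mathbb T^N$ there are probability densities $\nu_1,\dots,\nu_N$ on $\mathbb T$ such that:*

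1. *$c\le\nu_j\le C$ and $|\nu_j[k]|\le4e^{-\tau|k|}$.*
2. *If $Y$ has density $\prod_j\nu_j(y^j)$ and $z(y)=p_\tau(x,y)/\prod_j\nu_j(y^j)$, then $\mathbb E[z(Y)^2+z(Y)^{-1}\mid Y^i,Y^j]\le C$ for all $i,j$.*

*Proof.* Let $\mathcal V$ be the set of continuous fields $v:[0,\tau]\times\mathbb T\to\mathbb R^d$ with $\sum_ke^{t|k|}|v_t[k]|\le4B$ for all $t$. It is closed in the uniform norm. For $v\in\mathcal V$, let the $Y^j$ be independent solutions of $dY^j=v_t(Y^j)\,dt+dW^j$ with $Y^j_0=x^j$. Set
$$\Phi(v)_t(y)=\frac1N\sum_{j=1}^N\mathbb E\,K(Y^j_t-y).$$

Fix $j$ and write $\mu_t(k)=\mathbb Ee^{-\mathrm ik\cdot Y^j_t}$. Itô's formula gives
$$|\mu_t(k)|\le e^{-t|k|^2/2}+|k|\int_0^te^{-(t-s)|k|^2/2}\sum_{k'}|v_s[k']|\,|\mu_s(k-k')|\,ds.$$
For $\lambda>0$, let $D_\lambda=\sup_{t\le\tau,\,k}e^{t\min(|k|,\lambda)}|\mu_t(k)|$, which is finite. The function $\min(|\cdot|,\lambda)$ is subadditive, and $|k|-|k|^2/2\le\min(1/2,\,1-|k|^2/4)$. It follows that $D_\lambda\le2+8eB\sqrt\tau\,D_\lambda$. For small $\tau$ we get $D_\lambda\le4$ for every $\lambda$, so $|\mu_t(k)|\le4e^{-t|k|}$. Since $\sum_k|K[k]|\le B$, the map $\Phi$ sends $\mathcal V$ to itself.

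By Girsanov's theorem and Pinsker's inequality, $\|\Phi(v)-\Phi(v')\|_\infty\le B\sqrt\tau\,\|v-v'\|_\infty$. For small $\tau$ there is therefore a fixed point $v$. Let $\nu_j$ be the corresponding density of $Y^j_\tau$. The one-particle version of (5.1) and Lemma 1 give $c\le\nu_j\le C$. This proves part 1.

The density of the law of (1.1), started at $x$, with respect to the law of $(Y^j)_j$ is the stochastic exponential $Z$ of $\sum_i\int h^i\cdot dW^i$, where $h^i_t=b^i(Y_t)-v_t(Y^i_t)$. Given $Y^i_t$, the vector $Nh^i_t$ is a sum of $N-1$ independent centred vectors bounded by $2B$, plus one vector bounded by $B$. Hoeffding's inequality gives $\mathbb Ee^{c_1N|h^i_t|^2}\le2$ for some $c_1=c_1(d,B)>0$.

Put $\Theta=\int_0^\tau\sum_i|h^i_t|^2dt$. Jensen's inequality over $(i,t)$ gives $\mathbb Ee^{c_1\Theta/\tau}\le2$, and Cauchy–Schwarz gives $\mathbb EZ^p\le(\mathbb Ee^{(2p^2-p)\Theta})^{1/2}$. So $\mathbb EZ^2$ and $\mathbb EZ^{-1}$ are at most $2$ if $\tau\le c_1/6$. By Jensen's inequality, the same bounds hold for $z(Y_\tau)=\mathbb E[Z\mid Y_\tau]$.

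Finally, by (3.1) and part 1, changing two coordinates of $y$ changes $z(y)$ by a bounded factor. The conditional moments are thus at most $C$ times the unconditional ones. ∎

For a continuous scalar function $\varphi$, put
$$F^i_\varphi(y)=\frac1{\sqrt{N-1}}\sum_{j\ne i}\varphi(y^j-y^i),\qquad\Gamma(\varphi)=\frac1{qN}\sum_{i=1}^N\int_IF^i_\varphi(X_t)^2dt.$$
By (2.2), $\Gamma(u^\top\phi)=u^\top\mathbf G_Nu$.

**Lemma 5.** *Let $\varphi$ have mean zero. For every starting point $x$ and every $i$:*

1. *$\mathbb E_x\min\big(F^i_\varphi(X_\tau)^2,\ \|\varphi\|_\infty^2\big)\ge c\|\varphi\|_2^2$.*
2. *If $\varphi[k]=0$ for $|k|<\lambda$, then $\mathbb E_xF^i_\varphi(X_\tau)^2\le C(1+Ne^{-\tau\lambda})\|\varphi\|_2^2$.*

*Proof.* We construct the vector $Y$ of Lemma 4 as follows. Draw $Y^i$ from $\nu_i$. For $j\ne i$, draw two independent points $Y^j_+,Y^j_-$ from $\nu_j$ and a uniform sign $\varepsilon_j$, and set $Y^j=Y^j_{\varepsilon_j}$. Write $F=F^i_\varphi(Y)$ and $z=z(Y)$. Expectations of functions of $X_\tau$ are then expectations of functions of $Y$ weighted by $z$.

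Let $\mathcal G_j=\sigma(Y^i,Y^j_+,Y^j_-)$, and let $\mathcal G$ be generated by all the $\mathcal G_j$. Then $F=F_0+\sum_j\varepsilon_j\Delta_j$, where $F_0$ is $\mathcal G$-measurable and
$$\Delta_j=\frac{\varphi(Y^j_+-Y^i)-\varphi(Y^j_--Y^i)}{2\sqrt{N-1}}.$$
Put $s^2=\sum_j\Delta_j^2$, so that $s^2\le\|\varphi\|_\infty^2$. Since $\varphi$ has mean zero, Lemma 4 gives $c\|\varphi\|_2^2\le\mathbb Es^2\le C\|\varphi\|_2^2$. It also gives $\mathbb E[z^2+z^{-1}\mid\mathcal G_j]\le C$.

*Part 1.* We have $\mathbb E[F^4\mid\mathcal G]\le3\,\mathbb E[F^2\mid\mathcal G]^2$. By the Paley–Zygmund inequality, the event $E=\{F^2\ge s^2/2\}$ has conditional probability at least $1/12$. By Cauchy–Schwarz, $\mathbb E[z\mathbf 1_E\mid\mathcal G]\,\mathbb E[z^{-1}\mid\mathcal G]\ge1/144$. Using Jensen's inequality given $\mathcal G_j$ in the second step, we obtain
$$\mathbb E\big[z\min(F^2,\|\varphi\|_\infty^2)\big]\ge\frac1{288}\sum_j\mathbb E\frac{\Delta_j^2}{\mathbb E[z^{-1}\mid\mathcal G]}\ge\frac1{288}\sum_j\mathbb E\frac{\Delta_j^2}{\mathbb E[z^{-1}\mid\mathcal G_j]}\ge c\,\mathbb Es^2.$$

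*Part 2.* Let $\bar F=\mathbb E[F\mid Y^i]$. The Fourier bound of Lemma 4 gives $\bar F^2\le CNe^{-\tau\lambda}\|\varphi\|_2^2$. Given $Y^i$, reversing all the signs produces an independent copy of $Y$. Hence $F-\bar F=2\,\mathbb E[\sum_j\varepsilon_j\Delta_j\mid Y]$, and
$$\mathbb E[z(F-\bar F)^2]\le4\,\mathbb E\Big[z\Big(\sum_j\varepsilon_j\Delta_j\Big)^2\Big]\le4\sqrt3\sum_j\mathbb E\big[\Delta_j^2\,\mathbb E[z^2\mid\mathcal G]^{1/2}\big]\le C\,\mathbb Es^2.$$
The last step again conditions on $\mathcal G_j$. Since $\mathbb Ez=1$, the claim follows. ∎

The estimator treats the $d$ components of $K$ separately, so we fix one of them. Until the end of Section 5.4, the symbols $K$, $dX^i$, $dW^i$, $\mathbf y_n$ and $\widehat\theta$ refer to that component. Write $K=\theta^\top\phi+\psi$, where $\psi$ contains the frequencies $|k|>\bar L$. Then $\|\psi\|_2\le R\bar L^{-\beta}$.

Let $m=L^d$, and let $\bar m\asymp\bar L^d$ be the dimension of $\phi$, so that $|\phi|^2=\bar m$. Define
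$$\mathbf A=\mathbf G_N+\mathbf I+\boldsymbol\Lambda,\qquad|u|_*^2=u^\top\mathbf A^{-1}u,\qquad M_{ri}=\int_{I_r}\bar\phi_i\,dW^i_t .$$
The matrix $\mathbf A$ is random and $\mathcal U$-measurable. Part 1 of the next lemma uses a small-ball and covering argument as in [SMT+18]. Part 3 uses the log-determinant potential of [LW82].

**Lemma 6.** *Assume (H1)–(H3) and that $T$ exceeds a constant. Then:*

1. *$\mathbf G_N\succeq c_0\mathbf I$ with probability at least $1-e^{-cT/\bar m}$, where $c_0>0$ is a constant.*
2. *$\mathbb E\,\Gamma(\psi)\le C\bar L^{-2\beta}$.*
3. *$\mathbb E\big|\sum_{r,i}M_{ri}\big|_*^2\le Cq\bar m$ and $\mathbb E\sum_{r,i}|M_{ri}|_*^2\le Cq\bar m$.*

*Proof.* We apply Lemma 5 at each $t\in I$, conditionally on the process up to time $t-\tau$.

*Part 1.* Let $\varphi=u^\top\phi$ with $|u|=1$, so that $\|\varphi\|_\infty^2\le\bar m$. The variables
$$\gamma_r=\frac1N\sum_i\int_{I_r}\min\big(F^i_\varphi(X_t)^2,\ \bar m\big)dt$$
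lie in $[0,\bar m]$. Given the past up to time $2q+2r-2$, the mean of $\gamma_r$ is at least a constant $c_2>0$. The conditional mean of $e^{-\gamma_r/\bar m}$ is therefore at most $e^{-c_2/(2\bar m)}$, and
$$\mathbb P[\Gamma(\varphi)\le c_2/4]\le e^{-c_2q/(4\bar m)}.$$
The seminorm $u\mapsto\Gamma(u^\top\phi)^{1/2}$ is at most $\sqrt{N\bar m}\,|u|$. The unit sphere has a net of mesh $\frac14\sqrt{c_2/(N\bar m)}$ with at most $(CN\bar m)^{\bar m}$ points. By (H3) and $\beta>d/2$, we have $\bar m^2\log(CN\bar m)=o(T)$. A union bound gives the claim with $c_0=c_2/16$.

*Part 2.* This follows from Lemma 5, because $Ne^{-\tau\bar L}\le C$ under (H3).

*Part 3.* Hadamard's inequality, Jensen's inequality, Lemma 5 and (H3) give
$$\mathbb E\log\det(\mathbf I+2\mathbf G_N)\le\sum_{0<|k|\le\bar L}\log\big(C+CNe^{-\tau|k|}\big)\le C\bar m+C(\log N)^{d+1}\le C\bar m.$$
Put $\mathbf V_t=q\mathbf I+\sum_i\int_{I\cap[0,t]}\bar\phi_i\bar\phi_i^\top ds$. Then $\mathbf V_T\preceq q(\mathbf I+2\mathbf G_N)\preceq2q\mathbf A$. Let $(M_\iota)$ be either the family $(M_{ri})$ or the family consisting of their sum, viewed as martingales in time. In both cases the quadratic variations add up to $\mathbf V_t-\mathbf V_0$. Since $\mathbf V_t^{-1}$ decreases, Itô's formula gives
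$$\mathbb E\sum_\iota M_\iota^\top\mathbf V_T^{-1}M_\iota\le\mathbb E\int_0^T\mathrm{tr}(\mathbf V_t^{-1}d\mathbf V_t)=\mathbb E\log\det(\mathbf V_T/q)\le C\bar m.$$
We conclude with $\mathbf A^{-1}\preceq2q\mathbf V_T^{-1}$. ∎

### 5.4 Proof of Theorem 1 (upper bound)

The estimator uses only the path after time $2q$. By Theorem 3 we may assume that $X_{2q}$ is exchangeable, at the cost of a probability $N(1-\kappa^{-2})^{2q}\le\exp(T^\alpha-cT)$.

We will use three deterministic facts:
$$|\phi(x)|_*^2\le\phi(x)^\top(\mathbf I+\boldsymbol\Lambda)^{-1}\phi(x)\le Cm,\tag{5.2}$$
$$\frac1{qN}\sum_i\int_I|\bar\phi_i|_*^2\,dt=\frac{\mathrm{tr}(\mathbf A^{-1}\mathbf G_N)}{N-1}\le\frac{\bar m}{N-1},\tag{5.3}$$
$$cm\le\bar m\le Cm\,(N/n)^{2d/(2\beta+d)}\le Cm\,N/n.\tag{5.4}$$
The last inequalities in (5.2) and (5.4) use $\beta>d/2$.

We apply Lemma 3 three times, each time to an equivariant function. To bound $\zeta_1$, note that $f^{(1)}$ and $f^{(2)}$ can be computed by averaging first over $l$, and $f^{(3)}$ by averaging first over $j$. By Jensen's inequality, it suffices to bound the mean squares of these two inner averages.

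*Step 1: the matrix.* Take
$$f_r(i,j,l)=\int_{I_r}\phi_{ij}\big(\phi_{ij}+(N-2)\phi_{il}\big)^\top dt,$$
with the norm $\|\mathbf A^{-1/2}\cdot\mathbf A^{-1/2}\|_F$. By (5.2), $\zeta_0(f_r)\le CN^2m^2$. The average of the integrand over $l\notin\{i,j\}$ is $(N-1)\phi_{ij}\bar\phi_i^\top$. Its average over $j\notin\{i,l\}$ is
$$\frac1{N-2}\sum_{j\notin\{i,l\}}\phi_{ij}\phi_{ij}^\top+\big((N-1)\bar\phi_i-\phi_{il}\big)\phi_{il}^\top .$$
Both have squared norm at most $C(m^2+N^2m|\bar\phi_i|_*^2)$. By (5.3), $\frac1q\sum_r\zeta_1(f_r)\le CNm\bar m$. Lemma 3 and (5.4) give
$$\mathbb E\big\|\mathbf A^{-1/2}(\mathbf G_n-\mathbf G_N)\mathbf A^{-1/2}\big\|_F^2\le\frac Cq\Big(\frac Nn\,m\bar m+\frac{N^2}{n^2}\,m^2\Big)\le\frac{Cm^2}{T_*}.\tag{5.5}$$

*Step 2: the sampling error of the residual.* Let $\mathbf r_n=\mathbf y_n-\mathbf G_n\theta$. By (1.1), $\mathbf r_n=\frac1q\sum_r\mathrm{av}_n(f^W_r+f^b_r)$, where
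$$f^W_r=N\int_{I_r}\phi_{ij}\,dW^i,\qquad f^b_r=\int_{I_r}\phi_{ij}\,w_{ijl}\,dt,$$
$$w_{ijl}=\sum_{j'\ne i}K(X^{j'}-X^i)-\theta^\top\phi_{ij}-(N-2)\,\theta^\top\phi_{il}.$$

For the noise term, Itô's isometry in the deterministic norm of (5.2) gives $\mathbb E\zeta_0(f^W_r)\le CN^2m$. We compute its partial averages directly. With the first entry fixed at $i$, the average is $NM_{ri}$, which is controlled by Lemma 6. With the second or third entry fixed, it has the form $\frac N{N-1}\sum_i\int_{I_r}h^i\,dW^i$, where the sum has $N-1$ terms and each $h^i$ is an average of vectors $\phi_{ij}$. The expected squared norm of this sum is at most $CNm$. Therefore
$$\frac1q\sum_r\mathbb E\zeta_1(f^W_r)\le CN\bar m.$$

For the drift term, $|w_{ijl}|\le2BN$ gives $\zeta_0(f^b_r)\le CN^2m$. The average of $w_{ijl}$ over $l$ is $\sqrt{N-1}\,F^i_\psi$. So the average of the integrand over $l$ has squared norm at most $CNm(F^i_\psi)^2$. Next, $w_{ijl}$ depends on $j$ only through the term $\theta^\top\phi_{ij}$, which is bounded by $B$, and the average of $\phi_{ij}$ over $j\notin\{i,l\}$ is $((N-1)\bar\phi_i-\phi_{il})/(N-2)$. So the average of the integrand over $j$ has squared norm at most $C(m+N^2|\bar\phi_i|_*^2)$. By (5.3) and Lemma 6,
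$$\frac1q\sum_r\mathbb E\zeta_1(f^b_r)\le CNm\,\mathbb E\Gamma(\psi)+CN\bar m\le CN\bar m.$$

Lemma 3 and (5.4) now give
$$\mathbb E|\mathbf r_n-\mathbf r_N|_*^2\le\frac Cq\Big(\frac Nn\,\bar m+\frac{N^2}{n^2}\,m\Big)\le\frac{Cm}{T_*}=CL^{-2\beta}.\tag{5.6}$$

*Step 3: the full residual and the penalty.* By (2.2),
$$\mathbf r_N=\frac1q\sum_{r,i}M_{ri}+\frac{\sqrt{N-1}}{qN}\sum_i\int_I\bar\phi_i\,F^i_\psi(X_t)\,dt.$$
By Cauchy–Schwarz, the inner product of the second term with any $u$ is at most $(u^\top\mathbf G_Nu)^{1/2}\Gamma(\psi)^{1/2}$. Its norm $|\cdot|_*$ is thus at most $\Gamma(\psi)^{1/2}$. Lemma 6 gives
$$\mathbb E|\mathbf r_N|_*^2\le C\big(\bar m/q+\bar L^{-2\beta}\big)\le CL^{-2\beta}.$$
Also $|\boldsymbol\Lambda\theta|_*^2\le\theta^\top\boldsymbol\Lambda\theta\le R^2L^{-2\beta}$. Together with (5.6), this yields
$$\mathbb E|\mathbf r_n-\boldsymbol\Lambda\theta|_*^2\le CL^{-2\beta}.\tag{5.7}$$

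*Step 4: conclusion.* On the event $\mathbf G_N\succeq c_0\mathbf I$ we have $\mathbf G_N+\boldsymbol\Lambda\succeq c_3\mathbf A$, with $c_3=c_0/(1+c_0)$. By (5.5), outside a further event of probability at most $Cm^2/T_*$, we have $\mathbf G_n+\boldsymbol\Lambda\succeq\frac{c_3}2\mathbf A$. Since $(\mathbf G_n+\boldsymbol\Lambda)(\widehat\theta-\theta)=\mathbf r_n-\boldsymbol\Lambda\theta$, it follows that
$$|\widehat\theta-\theta|\le|\mathbf A^{1/2}(\widehat\theta-\theta)|\le\frac2{c_3}\,|\mathbf r_n-\boldsymbol\Lambda\theta|_* .$$
The exceptional probabilities add up to at most
$$e^{T^\alpha-cT}+e^{-cT/\bar m}+C\,T_*^{-(2\beta-d)/(2\beta+d)}.$$
As $T\ge T_*\ge T_0$, this is below $\epsilon_0/2$ for large $T_0$. Finally, $\|\widehat K-K\|_2^2=|\widehat\theta-\theta|^2+\|\psi\|_2^2$ for each component. We sum over the $d$ components and apply Markov's inequality to (5.7). Since $L^{-2\beta}=T_*^{-2\beta/(2\beta+d)}$, the theorem follows. ∎

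### 5.5 Proof of Theorem 4 (entropy of the tagged paths)

We use the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\int|\nabla f|^2$ for the uniform probability measure. It holds on the circle [Wei80], and hence on every $\mathbb T^n$ by tensorization. The next lemma is a time-dependent form of a Feynman–Kac bound from [Wu00, CG08].

**Lemma 7.** *For every law $\mu$ of a continuous path $\omega$ in $\mathbb T^n$ and every continuous $V:[0,T]\times\mathbb T^n\to\mathbb R$,*
$$\mathbb E_\mu\int_0^TV_t(\omega_t)\,dt\le\mathrm{KL}(\mu\,\|\,\mathbb W^{\otimes n})+\frac14\int_0^T\log\Big(\int e^{4V_t}\Big)dt.$$

*Proof.* Let $f$ solve $\partial_tf=\frac12\Delta f+V_tf$ with $f_0=1$. The entropy inequality gives $\int4V_tf_t^2\le\mathrm{Ent}(f_t^2)+\|f_t\|_2^2\log\int e^{4V_t}$. Hence
$$\frac12\frac d{dt}\|f_t\|_2^2=\int V_tf_t^2-\frac12\int|\nabla f_t|^2\le\frac14\|f_t\|_2^2\log\int e^{4V_t}.$$
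By the Feynman–Kac formula, the expectation of $\exp\int_0^TV_t(\omega_t)dt$ under $\mathbb W^{\otimes n}$ equals $\int f_T\le\|f_T\|_2$. The Donsker–Varadhan inequality concludes. ∎

*Proof of Theorem 4.* Let $\epsilon=\|K\|_\infty>0$. Let $H_n$ be the relative entropy in the statement, which is finite, and let $\mathcal Y_t$ be generated by the first $n$ paths up to time $t$. In this filtration, particle $i\le n$ has drift $\mathbb E[b^i(X_t)\mid\mathcal Y_t]$, by the innovation theorem [LS01, Chapter 7]. Girsanov's theorem and exchangeability give
$$H_n=\frac n2\int_0^T\mathbb E\big|\mathbb E[b^1(X_t)\mid\mathcal Y_t]\big|^2dt.$$
Put
$$\Sigma(x)=\sum_{j=2}^nK(x^j-x^1),\qquad v_t=\mathbb E\big[K(X^{n+1}_t-X^1_t)\mid\mathcal Y_T\big],$$
with $v=0$ if $n=N$. The conditional drift of particle 1 equals $\frac1N\Sigma(X_t)+\frac{N-n}N\mathbb E[v_t\mid\mathcal Y_t]$. Therefore
$$H_n\le\frac n{N^2}\,\mathbb E\int_0^T|\Sigma(X_t)|^2dt+n\,\mathbb E\int_0^T|v_t|^2dt.\tag{5.8}$$

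Since $K$ has mean zero, Hoeffding's inequality gives $\int\exp\big(c_4|\Sigma|^2/(n\epsilon^2)\big)\le2$ for some $c_4=c_4(d)>0$. Lemma 7 with $V=c_4|\Sigma|^2/(4n\epsilon^2)$ bounds the first term of (5.8) by
$$\frac{4\epsilon^2n^2}{c_4N^2}\,(H_n+T).$$

For the second term, let $n<N$ and let $\mu$ be the conditional law of the path $X^{n+1}$ given $\mathcal Y_T$. By the chain rule, $\mathbb E\,\mathrm{KL}(\mu\|\mathbb W)=H_{n+1}-H_n$. Apply Lemma 7 to $\mu$, with $V_t(y)=v_t\cdot K(y-X^1_t)/(4\epsilon^2)$. Hoeffding's lemma gives $\log\int e^{4V_t}\le|v_t|^2/(2\epsilon^2)$, so
$$\frac1{4\epsilon^2}\int_0^T|v_t|^2dt\le\mathrm{KL}(\mu\|\mathbb W)+\frac1{8\epsilon^2}\int_0^T|v_t|^2dt.$$
The second term of (5.8) is thus at most $8\epsilon^2n(H_{n+1}-H_n)$. No factor of $T$ appears in this bound.

Let $\gamma=\epsilon^2\max(8/c_4,16)$, and choose $\epsilon_d$ so that $\gamma\le1/6$. Absorbing the term in $H_n$ into the left side, we obtain
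$$H_n\le\gamma T\frac{n^2}{N^2}+\gamma n\,(H_{n+1}-H_n)\quad(n<N),\qquad H_N\le\gamma T.$$
We prove $H_n\le2\gamma Tn^2/N^2$ by downward induction. It holds for $n=N$. If it holds for $n+1$, then
$$(1+\gamma n)H_n\le\frac{\gamma T}{N^2}\big(n^2+2\gamma n(n+1)^2\big)\le\frac{2\gamma Tn^2}{N^2}(1+\gamma n),$$
because $2\gamma(2n+1)\le n$. ∎

### 5.6 Proofs of Theorem 2 and Proposition 1 (lower bounds)

*Proof of Theorem 2.* We use the following case of [Tsy09, Theorem 2.5]. Suppose that $M+1\ge3$ hypotheses are at mutual distance at least $2s$, and that $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le10^{-3}\log M$ for all $j$. Then every estimator errs by at least $s$, with probability at least $1/2$, under one of them.

Let $J=8\lceil T_*^{1/(2\beta+d)}\rceil$, and fix a non-zero $\chi\in C_c^\infty((0,1)^d)$. For a binary vector $\omega$ indexed by $z\in\{0,\dots,J-1\}^d$, define on $(-\pi,\pi]^d$
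$$U_\omega(x)=\sum_z\omega_z\big(\chi(Jx-z)+\chi(-Jx-z)\big),\qquad K_\omega=\epsilon_1J^{-\beta-1}\nabla U_\omega .$$
Each $K_\omega$ is the gradient of an even potential and has mean zero. The bumps have disjoint supports, so $\|K_\omega\|_\infty\le C\epsilon_1J^{-\beta}$. For the same reason, the Sobolev norm of integer order $p$ is at most $C_p\epsilon_1J^{p-\beta}$. By interpolation, $K_\omega\in\mathcal K$ if $\epsilon_1$ is small.

The Varshamov–Gilbert bound provides $M+1$ vectors $\omega$, including zero, with $M\ge2^{J^d/8}$ and mutual Hamming distances at least $J^d/8$. For two distinct such vectors,
$$\|K_\omega-K_{\omega'}\|_2^2\ge c\,\epsilon_1^2J^{-2\beta}.$$
For $\omega=0$ the observations have law $\mathbb W^{\otimes n}$. By Theorem 4, the relative entropies with respect to this law are at most $C\epsilon_1^2J^{-2\beta}T_*\le C\epsilon_1^2J^d$. This is below $10^{-3}\log M$ for small $\epsilon_1$. Since $J\le16\max(1,T_*)^{1/(2\beta+d)}$, the theorem follows. ∎

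*Proof of Proposition 1.* Take $K_\pm(x)=(\pm\epsilon\sin x_2,0,\dots,0)$, which belong to $\mathcal K$ for small $\epsilon>0$. Under either kernel, the second coordinates of the particles are independent stationary Brownian motions. They are independent of the starting points and the noises of all other coordinates. Adding $\pi$ to the second coordinates of particles $2,\dots,N$ preserves this joint law and reverses the drift of particle 1. Hence $X^1$ has the same law under $K_+$ and $K_-$. ∎
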